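\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Question}[Theorem]{Question}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The sample size needed for an almost isometric majority vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson's extension of the small-ball method shows that about
$d\log(e/\eta\xi)/\eta\xi^2$ random points, split into blocks, give every function in
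a well-behaved $d$-dimensional space a $(1-\xi)$ lower bound on all but an
$\eta$-proportion of the blocks. We prove that only the logarithm can be removed. If
the blocks have at most $d/2$ points and $\eta$ stays below $1/2$, then order
$d/\eta\xi^2$ points are needed for every measure, every space and every choice of
points, provided that the blocks do not inflate norms on average.

For two-sided estimates no such proviso is needed, and we determine the optimal sample
size for minorities as well as for majorities: it is of order $(1-\eta)d/\eta\xi^2$.
The lower bound rests on a plank-type theorem for multiple coverings of the sphere by
neighbourhoods of quadrics.
\end{abstract}

\section{Introduction}

Our subject is the following question.

\begin{Question}\label{qu:main}
Let $E\subset L_2(\mu)$ be a $d$-dimensional space of functions. Split $N=mn$ points
$x_1,\dots,x_N$ into blocks $I_1,\dots,I_n$ of cardinality $m$. Given $0<\xi,\eta<1$,
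how small can $N$ be if every $h\in E$ is to satisfy
\begin{equation}\label{eq:vote}
\Bigl|\Bigl\{j:\frac1m\sum_{i\in I_j}h^2(x_i)\ge(1-\xi)\|h\|_{L_2}^2\Bigr\}\Bigr|
\ge(1-\eta)n\,?
\end{equation}
\end{Question}

Estimates of the form \eqref{eq:vote} are the conclusion of the extended small-ball
method \cite{Men}, and they are used in the analysis of tournament procedures
\cite{MenU,MenLp}. For a subspace, Theorem 3.1 of \cite{Men} reads as follows. (Its
stability parameters are $\ell\sim_L k\sim_L m\xi^2$, and the logarithm in the sample
size comes from its entropy condition.)

\begin{Theorem}[\cite{Men}]\label{thm:Men}
Assume that $\|h\|_{L_4}\le L\|h\|_{L_2}$ on $E$, and let the points be independent and
distributed according to $\mu$. Then \eqref{eq:vote} holds with high probability if
$$
m\gtrsim_L\frac{\log(e/\eta)}{\xi^2}\qquad\text{and}\qquad
N\gtrsim_L\frac{d}{\eta\xi^2}\log\Bigl(\frac{e}{\eta\xi}\Bigr).
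$$
\end{Theorem}

There are three ways in which one might hope to do substantially better.

\begin{description}
\item{$\bullet$} \emph{A better measure.} Recent negative results on the small-ball
method \cite{FXZT,ZhaoJ} construct unfavourable distributions, and say nothing about
what a favourable one could achieve. We show that for a large majority, every measure
requires $N\gtrsim d/\eta\xi^2$.

\item{$\bullet$} \emph{Better points.} The factor $\xi^{-2}$ looks like the price of
random fluctuations. For a single sum over linear functionals on gaussian space it is
just that: the $d$ points $\sqrt d\,e_1,\dots,\sqrt d\,e_d$ give an exact isometry. We
show that a majority vote cancels this advantage. Unless the points inflate norms, no
choice of them beats a gaussian sample by more than a constant factor.

\item{$\bullet$} \emph{Fewer votes.} Question \ref{qu:main} allows any $0<\eta<1$.
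When $\eta\ge1/2$ the one-sided problem can degenerate, but its two-sided version does
not. We show that asking for only $(1-\eta)n$ accurate blocks reduces the optimal
sample size by a factor of order $1-\eta$, and by no more.
\end{description}

The closest earlier results are upper bounds: majority votes over
$\sim d\xi^{-2}\log(2/\xi)$ random points approximate the $L_2$ norm, both when $m=1$
\cite{AFM} and for larger blocks \cite{MenCov}. The lower bounds known to us address
other questions. Those for the Johnson--Lindenstrauss lemma \cite{KMN} restrict $m$
but not the number of blocks. The number of points needed by a single weighted sum
\cite{BSS,Bartel} depends on the space, and can be as small as $d$. We know of no
earlier lower bound of order $d/\eta\xi^2$ for a vote over arbitrary blocks. The
sources of the ideas used in the proofs are indicated where they appear.

As for notation, $c,C,c_1,\dots$ are positive absolute constants unless a dependence
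is indicated, and $\lesssim$, $\sim$ hide such constants. We write $|\cdot|$ for the
Euclidean norm and for cardinality, and $\|\cdot\|$, $\|\cdot\|_{HS}$ for the operator
and Hilbert--Schmidt norms.

\section{Beyond independent samples}

Fix an orthonormal basis of $E$ and identify $h\in E$ with its coefficient vector
$t\in\R^d$. Then $\|h\|_{L_2}=|t|$ and
$$
\frac1m\sum_{i\in I_j}h^2(x_i)=\inr{B_jt,t},
$$
where $B_j$ is positive semidefinite and has rank at most $m$. From now on a
\emph{block} is any such matrix; in particular, the points may carry nonnegative
weights. When $E$ consists of the linear functionals on gaussian space, every block
comes from $m$ points.

Multiplying the blocks by a large number makes \eqref{eq:vote} easy to satisfy, so a
normalization is needed. We consider two.

\begin{Definition}\label{def:fair}
A block $B$ is \emph{fair} if $\tr B\le(1+\xi)d$, that is, if the average of
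$\inr{Bt,t}$ over the unit sphere is at most $1+\xi$.
\end{Definition}

Fairness does not require an almost isometric upper estimate for any given function,
so it respects the one-sided nature of the small-ball method. A block of independent
points always satisfies $\E\tr B=d$. The alternative is to assume nothing about the
blocks and ask for accuracy on both sides.

\begin{Definition}
Let $N^*(d,m,\xi,\eta)$ be the smallest $N=mn$ for which there are blocks
$B_1,\dots,B_n$ with
\begin{equation}\label{eq:two}
\bigl|\{j:|\inr{B_jt,t}-1|\le\xi\}\bigr|\ge(1-\eta)n
\qquad\text{for every }t\in S^{d-1}.
\end{equation}
\end{Definition}

\subsection{Examples}

\subsubsection*{Large blocks}
If $m=d$, the single block $B=I$ is exact. If $m=d/2$ and $P$ is an orthogonal
projection of rank $m$, then $2P$ and $2(I-P)$ are fair, and they satisfy
\eqref{eq:vote} with $\eta=1/2$, $N=d$ and any $\xi$. Hence a lower bound has to
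restrict $m$, and a one-sided lower bound that covers all $m\le d/2$ has to assume that
$\eta<1/2$.

\subsubsection*{A gaussian sample}
For gaussian points, a standard argument removes the logarithm from Theorem
\ref{thm:Men}.

\begin{Lemma}\label{lem:gauss}
If $m\ge C\xi^{-2}\log(e/\eta)$ and $N\ge Cd/\eta\xi^2$, then independent standard
gaussian points in $\R^d$ satisfy \eqref{eq:two} with probability at least
$1-2\exp(-\eta\xi^2N/288)$.
\end{Lemma}

\begin{proof}
Set $k=\lceil\eta n/2\rceil$. If \eqref{eq:two} fails, there are a unit vector $t$ and
$k$ blocks that all err by more than $\xi$ in the same direction. The corresponding
$km\times d$ gaussian matrix then has a singular value outside $(1\pm\xi/3)\sqrt{km}$.
By \cite{DS}, all the singular values of such a matrix lie in
$\sqrt{km}\pm(\sqrt d+u)$ with probability at least $1-2e^{-u^2/2}$. Take
$u=\xi\sqrt{km}/6\ge\sqrt d$. By the union bound, the probability of failure is at
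most $2(2e/\eta)^k\exp(-\xi^2km/72)\le2\exp(-\xi^2km/144)$.
\end{proof}

\subsubsection*{Rescaled copies of a coarse sample}
When few accurate blocks are required, one can start from a less accurate sample and
try several corrections.

\begin{Lemma}\label{lem:copies}
If $3/4\le\eta\le1-\xi$ and $C(1-\eta)^2\xi^{-2}\le m\le d$, then
$N^*(d,m,\xi,\eta)\lesssim(1-\eta)d/\xi^2$.
\end{Lemma}

\begin{proof}
Let $K=\lfloor 1/(2-2\eta)\rfloor$ and $a=K\xi/2\le1/4$. By Lemma \ref{lem:gauss},
there are blocks of total size $\lesssim d/a^2$ such that for every unit $t$, at least
half of the values $\inr{B_jt,t}$ lie in $[1-a,1+a]$. Cut this interval into $K$
intervals of length $\xi$, with centres $z_1,\dots,z_K$, and replace each $B_j$ by the
$K$ blocks $B_j/z_l$. If $\inr{B_jt,t}\in[1-a,1+a]$, one of these copies has a value
within $\xi$ of $1$. The proportion of accurate blocks is therefore at least
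$1/2K\ge1-\eta$, and the total size is $\lesssim Kd/a^2\sim(1-\eta)d/\xi^2$.
\end{proof}

\section{The main results}

The first result shows that Lemma \ref{lem:gauss} is optimal for every strict
majority, even if only the lower estimate is required.

\begin{Theorem}\label{thm:one}
For every $0<\eta_0<1/2$ there is $c=c(\eta_0)>0$ with the following property. Let
$d\ge1/c$, $m\le d/2$, $0<\xi\le c$ and $0<\eta\le\eta_0$. If the blocks are fair and
\eqref{eq:vote} holds for every $h\in E$, then
$$
N\ge c\,\frac{d}{\eta\xi^2}.
$$
\end{Theorem}

For independent points there are always enough fair blocks. This leads to a statement
in the setting of \cite{Men} that makes no assumption on the measure.

\begin{Corollary}\label{cor:iid}
There is an absolute constant $c>0$ with the following property. Let $\mu$ be any
probability measure, and let $H\subset L_2(\mu)$ contain the sphere of radius $r>0$ of
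a $d$-dimensional subspace. Assume that $\xi\le c$, $\eta\le0.01$,
$1/\xi\le m\le d/2$ and $N\le cd/\eta\xi^2$. If the points are independent and
distributed according to $\mu$, then with probability at least $1-e^{-cn}$ there is
$h\in H$ of norm $r$ that violates \eqref{eq:vote}.
\end{Corollary}

The second result shows that the examples of Section 2 give the right order of $N^*$.

\begin{Theorem}\label{thm:two}
There are absolute constants $c,C>0$ with the following property. If $0<\xi\le1/2$,
$0<\eta<1$ and $m\le c(1-\eta)d$, then
$$
N^*(d,m,\xi,\eta)\ge c\,\frac{1-\eta}{\eta}\cdot\frac d{\xi^2}.
$$
If, in addition, $\eta\le1-\xi$ and $m\ge C(1-\eta)^2\xi^{-2}\log(e/\eta)$, then
$$
N^*(d,m,\xi,\eta)\le C\,\frac{1-\eta}{\eta}\cdot\frac d{\xi^2}.
$$
\end{Theorem}

The lower bound is a consequence of the next fact, in which one vector serves for all
levels of accuracy.

\begin{Theorem}\label{thm:count}
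There is an absolute constant $C_0$ such that for any positive semidefinite $d\times d$
matrices $B_1,\dots,B_n$ of rank at most $m$ there is $t\in S^{d-1}$ for which
$$
\frac1n\bigl|\{j:|\inr{B_jt,t}-1|\le\xi\}\bigr|
\le C_0\Bigl(\frac{\xi^2mn}{d}+\frac md\Bigr)
\qquad\text{for every }0<\xi\le\frac12.
$$
\end{Theorem}

\begin{Remark}
Theorem \ref{thm:count} also bears on \eqref{eq:vote}. Instead of fairness, assume that
for each $h$ at least half of the block means are at most $(1+\xi)\|h\|_{L_2}^2$. Then
\eqref{eq:vote} leaves at least $(1/2-\eta)n$ accurate blocks, and therefore
$N\gtrsim(1-2\eta)d/\xi^2$ when $m\le c(1-2\eta)d$. Under fairness alone, our proof
gives $c(\eta_0)\sim(1-2\eta_0)^{13}$, and we do not claim that this power is optimal.
\end{Remark}

\section{Proof of Theorem \ref{thm:one}}

Theorem \ref{thm:one} and Corollary \ref{cor:iid} both follow from the fact that almost
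half of any small collection of fair blocks can be spoiled at once.

\begin{Theorem}\label{thm:spoil}
For every $0<\delta\le1/6$ there is $0<\gamma<1$ with the following property. Let
$d\ge1/\gamma$, $m\le d/2$, $\xi\le\gamma$, and set
$n_0=\lfloor\gamma d/m\xi^2\rfloor$. Given $n\le n_0$ fair blocks, there is
$t\in S^{d-1}$ such that $\inr{B_jt,t}<1-\xi$ for at least $(1/2-\delta)n$ indices $j$.
\end{Theorem}

Put $T_j=B_j/\tr B_j$; if $B_j=0$, let $T_j$ be any rank one orthogonal projection.
Since $B_j\preceq(1+\xi)d\,T_j$, it suffices to find $t\in\R^d$ for which
\begin{equation}\label{eq:goal}
\inr{T_jt,t}<(1-2\xi)|t|^2/d
\end{equation}
holds for at least $(1/2-\delta)n$ indices. Write $T_j^\circ=T_j-I/d$. The argument has
two steps:
\begin{description}
\item{$(1)$} Using the bound on the ranks, we find a matrix $F$ of norm at most $1$ for
which most of the numbers $|\tr(T_j^\circ F)|$ are much larger than $\xi$.
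\item{$(2)$} We take $t$ to be a gaussian vector whose covariance is tilted by a
symmetric random multiple of $F$. Each of those blocks then satisfies \eqref{eq:goal}
with probability almost $1/2$.
\end{description}
In the first step we apply a bounded function to a random sum. This device is familiar
from work on the coefficient problem \cite{Naz,LP}.

\begin{Lemma}\label{lem:tilt}
For $0<\kappa\le1/20$ there is a random symmetric matrix $F$ with $\|F\|\le1$ such that
for every $j$ and every $u>0$,
$$
Pr\bigl(|\tr(T_j^\circ F)|\le u\bigr)\le C\Bigl(\frac u\kappa+\frac{\kappa^2N}d\Bigr).
$$
\end{Lemma}

\begin{proof}
Let $P_j$ be the orthogonal projection onto the range of $T_j$, and set
$\Gamma=1000N/d$. Let $\Pi$ be the spectral projection of $\sum_jP_j$ corresponding to
$[0,\Gamma]$, and put $\Pi'=I-\Pi$. As $\tr\sum_jP_j\le N$, the rank of $\Pi'$ is at
most $d/1000$. The matrices $K_j=\Pi P_j\Pi$ satisfy
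$$
0\preceq K_j\preceq I,\qquad \tr K_j\le m,\qquad \sum_jK_j^2\preceq\Gamma I.
$$
Let $U_0,\dots,U_n$ be independent and uniform in $[-1,1]$, and define
$$
W=\kappa\sum_{l=1}^nU_lK_l,\qquad F=W(I+W^2)^{-1}+\tfrac12U_0\Pi'.
$$
Both summands of $F$ have norm at most $1/2$.

Fix $j$. If $\tr(T_j\Pi')\ge1/400$ then $\tr(T_j^\circ\Pi')\ge1/1000$, and the claim
follows by integrating over $U_0$.

Otherwise, set $A=T_j^{1/2}$. Then $\|A\|_{HS}=1$, $P_jA=A$ and
$\|\Pi'A\|_{HS}\le1/20$, so
$$
\tr(T_jK_j)=\|P_j\Pi A\|_{HS}^2\ge(19/20)^2\ge0.9.
$$
Let $M=(I+iW)^{-1}$, a complex symmetric matrix of norm at most $1$. Since
$W(I+W^2)^{-1}={\rm Re}\,(W-iI)^{-1}$,
$$
\frac{\partial F}{\partial U_j}=\kappa\,{\rm Re}\,(MK_jM).
$$
From $M-I=-iMW$ we get $\|MA-A\|_{HS}\le\|WA\|_{HS}$. Also,
$\tr(T_jMK_jM)=\tr((MA)^TK_j(MA))$, and therefore
$$
|\tr(T_jMK_jM)-\tr(T_jK_j)|\le2\|WA\|_{HS}.
$$
Finally, $|\tr(MK_jM)|\le m\le d/2$. Altogether,
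\begin{equation}\label{eq:der}
\frac{\partial}{\partial U_j}\tr(T_j^\circ F)\ge\kappa\bigl(0.4-2\|WA\|_{HS}\bigr).
\end{equation}

The variable $z=\|(W-\kappa U_jK_j)A\|_{HS}$ does not depend on $U_j$, and
$\E z^2\le\kappa^2\Gamma$. Thus $z\le1/20$ with probability at least
$1-400\kappa^2\Gamma$. On that event $\|WA\|_{HS}\le1/10$ for every value of $U_j$, and
the derivative in \eqref{eq:der} is at least $\kappa/5$. The conditional probability
that $|\tr(T_j^\circ F)|\le u$ is then at most $5u/\kappa$.
\end{proof}

For the second step we need two known facts. The first is due to Sz\'ekely and Bakirov
\cite{SB} and the second to Carbery and Wright \cite{CW}.

\begin{Theorem}\label{thm:known}
Let $G$ be a standard gaussian vector.
\begin{description}
\item{$(a)$} If $Q$ is a positive semidefinite quadratic form, then
$Pr(Q(G)\le\E Q(G))\ge1/2$.
\item{$(b)$} If $Y\neq0$ is a polynomial of degree at most $2$ in $G$, then
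$Pr(|Y|\le u)\le C(u/\|Y\|_{L_2})^{1/2}$ for every $u>0$.
\end{description}
\end{Theorem}

\begin{Lemma}\label{lem:round}
Let $F$ be a fixed symmetric matrix with $\|F\|\le1$, and let $0<\eps<1$. Let $g\in\R$
and $G\in\R^d$ be independent standard gaussians. Set $t=(I+\eps gF)^{1/2}G$ if
$\eps|g|\le1$, and $t=G$ otherwise. If $|\tr(T_j^\circ F)|\ge u>0$, then
\eqref{eq:goal} holds with probability at least
$$
\frac12-C\Bigl(\eps^{1/3}+\sqrt{\frac{\xi}{\eps u}}+\frac1{\sqrt d}\Bigr).
$$
\end{Lemma}

\begin{proof}
Put $s=\|T_j^\circ\|_{HS}>0$ and $Y=\inr{T_j^\circ G,G}+\eps g\tr(T_j^\circ F)$. When
$\eps|g|\le1$,
$$
\inr{T_j^\circ t,t}-Y=\inr{DG,G}-\tr D,
$$
where $D=(I+\eps gF)^{1/2}T_j^\circ(I+\eps gF)^{1/2}-T_j^\circ$ satisfies
$\|D\|_{HS}\le3\eps|g|s$. By Chebyshev's inequality, outside an event of probability
$C(\eps^{2/3}+1/d)$ one has
$$
\eps|g|\le1,\qquad|\inr{T_j^\circ t,t}-Y|\le\eps^{2/3}s,\qquad|t|^2\le2|G|^2\le4d.
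$$
In that case \eqref{eq:goal} holds as soon as $Y<-\eps^{2/3}s-8\xi$. Since
$\|Y\|_{L_2}\ge\max\{s,\eps u\}$, part $(b)$ gives
$$
Pr(|Y|\le\eps^{2/3}s+8\xi)\lesssim\eps^{1/3}+\sqrt{\xi/\eps u}.
$$

It remains to show that $Pr(Y\le0)\ge1/2-C/\sqrt d$. As $\tr T_j^\circ=0$, we may write
$\inr{T_j^\circ G,G}=\sum_a\lambda_a(g_a^2-1)$, where $\lambda_a$ are the eigenvalues
of $T_j^\circ$. The negative ones lie in $[-1/d,0)$, and at least $d/2$ of them equal
$-1/d$. By the Berry--Esseen theorem, replacing their contribution by a centred
gaussian variable of the same variance changes $Pr(Y\le0)$ by at most $C/\sqrt d$. The
resulting variable has the form $\sum_{\lambda_a>0}\lambda_a(g_a^2-1)+\sigma g'$, with
$g'$ an independent standard gaussian. By the central limit theorem it is a limit in
law of centred positive semidefinite forms, so by $(a)$ it is nonpositive with
probability at least $1/2$.
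\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spoil}]
Choose $F$ as in Lemma \ref{lem:tilt} and then $t$ as in Lemma \ref{lem:round}. For a
suitable $C_1\ge1$, each index satisfies \eqref{eq:goal} with probability at least
$$
\frac12-C_1\Bigl(\frac u\kappa+\frac{\kappa^2N}d+\eps^{1/3}
+\sqrt{\frac\xi{\eps u}}+\frac1{\sqrt d}\Bigr).
$$
Set $\beta=\delta/5C_1$, $\eps=\beta^3$, $u=\xi\beta^{-5}$, $\kappa=\xi\beta^{-6}$ and
$\gamma=\beta^{13}$. Then $\kappa\le1/20$, and each of the five terms is at most
$\beta$. The expected number of indices satisfying \eqref{eq:goal} is therefore at
least $(1/2-\delta)n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $\delta=(1-2\eta_0)/6$, and let $\gamma$ and $n_0$ be as in Theorem
\ref{thm:spoil}. Since $\gamma d/m\xi^2\ge1$, we have $n_0\ge\gamma d/2m\xi^2$. If
$n\le n_0$ then \eqref{eq:vote} fails, because $1/2-\delta>\eta$. Hence $n>n_0$.
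Applying Theorem \ref{thm:spoil} to the first $n_0$ blocks gives $\eta n\ge n_0/3$, and
so $N\ge\gamma d/6\eta\xi^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
The variable $d^{-1}\tr B_j$ is the average of $m$ independent nonnegative variables of
mean $1$. By Feige's inequality \cite{Feige}, the sum of $m$ such variables is smaller
than $m+1$ with probability at least $1/13$. As $m\ge1/\xi$, each block is fair with at
least that probability. Thus, with probability at least $1-e^{-cn}$, there are at least
$n/20$ fair blocks. By Theorem \ref{thm:spoil} with $\delta=1/6$, one function of norm
$r$ in the subspace spoils at least $\frac13\min\{n/20,n_0\}$ of them. This number
exceeds $\eta n$ if $c<\gamma/6$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}

A random tilt moves a typical block mean by about $\sqrt{d/N}$, which would leave a
proportion of about $\xi\sqrt{N/d}$ of the blocks accurate. Theorem \ref{thm:count}
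asserts the square of that proportion, and to reach it we choose $t$ extremally.

Following proofs of plank theorems \cite{Ball,OM,ZhaoY,GKP}, we maximize the modulus of
the product of the forms $\inr{B_jt,t}-|t|^2$ on the sphere. Those arguments bound the
distance from the maximizer to the nearest zero set. Here we need to bound the
\emph{number} of nearby zero sets, and the forms may have small gradients. The steps
are as follows:
\begin{description}
\item{$(1)$} A perturbation of the maximizer by a Cauchy variable shows that a short
move in any direction has a large relative effect on only a few of the forms.
\item{$(2)$} This remains true, at another point, when the forms are counted with
weights that depend on the point itself.
\item{$(3)$} On a subspace of at least half the dimension there are such weights that
compensate for small gradients.
\end{description}

In the first two steps, $V$ is a Euclidean space with unit sphere $S_V$, and
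$Z_1,\dots,Z_n$ are arbitrary nonzero quadratic forms on $V$. If $Z_j(t)\ne0$ and
$y\in V$, factor
$$
Z_j(\alpha t+sy)=Z_j(t)(\alpha-as)(\alpha-bs),\qquad a,b\in\mathbb C,
$$
and set $\rho_j(t,y)=\max\{|a|,|b|\}$. This quantity is positively homogeneous in $y$,
and
\begin{align}
\rho_j(t,y)&\ge\frac{|a+b|}{2}=\frac{|\inr{\nabla Z_j(t),y}|}{2|Z_j(t)|},
\label{eq:rho1}\\
|Z_j(\alpha t+y)|&\le|Z_j(t)|\,(1+\rho_j(t,y))^2\qquad\text{for }|\alpha|\le1.
\label{eq:rho2}
\end{align}
By a \emph{penalty} we mean a finite sum $U=\sum_l\pi_l\dist(\cdot,L_l)^{9/8}$, where
the $L_l$ are lines through the origin, $\pi_l\ge0$ and $\sum_l\pi_l\le2$.

\begin{Lemma}\label{lem:cauchy}
Let $w_j\ge1$ satisfy $\frac1n\sum_jw_j\le2$, let $U$ be a penalty, and let $t$
maximize
$$
\Phi=\frac1n\sum_{j=1}^nw_j\log|Z_j|-U
$$
on $S_V$. Then for every $y\perp t$ and every $u>0$,
$$
\frac1n\sum_{j=1}^nw_j\IND_{\{\rho_j(t,y)\ge u\}}\le C\frac{|y|}u.
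$$
\end{Lemma}

\begin{proof}
The maximum is attained and is finite, so no $Z_j$ vanishes at $t$. By homogeneity we
may assume that $u=1$. Let $\theta$ have the density $1/\pi(1+s^2)$. The Poisson
formula for a half-plane shows that for $a\in\mathbb C$,
\begin{equation}\label{eq:poisson}
\E\log|1-a\theta|=\tfrac12\log\bigl(1+|a|^2+2|{\rm Im}\,a|\bigr).
\end{equation}
It follows that
$$
\E\log\frac{|Z_j(t+\theta y)|}{|Z_j(t)|}\ge\frac{\log2}2\,\IND_{\{\rho_j(t,y)\ge1\}}
\quad\text{and}\quad
\E\log|t+\theta y|^2=2\log(1+|y|).
$$

Let $t_\theta=(t+\theta y)/|t+\theta y|$ and $f=\dist(\cdot,L)^{9/8}$. Since
$|t+\theta y|\ge1$, the parallelogram law and the concavity of $x^{9/16}$ give
$f(t_\theta)+f(t_{-\theta})\le2f(t)+2|\theta y|^{9/8}$. Also, $0\le f\le1$ on $S_V$. As
$\theta$ is symmetric,
$$
\E f(t_\theta)-f(t)\le\E\min\{1,|\theta y|^{9/8}\}
\le\frac2\pi\int_0^\infty\min\{1,(s|y|)^{9/8}\}\frac{ds}{s^2}\le6|y|.
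$$
Therefore
$$
0\ge\E\Phi(t_\theta)-\Phi(t)\ge
\frac{\log2}{2n}\sum_jw_j\IND_{\{\rho_j(t,y)\ge1\}}-4|y|-12|y|,
$$
and the claim follows.
\end{proof}

The weights we need depend on the maximizer, and the maximizer moves when the weights
change. We control this motion by adding successive penalties, as in the smooth
variational principle of Borwein and Preiss \cite{BP}. The exponent $9/8$ exceeds $1$,
which was needed in Lemma \ref{lem:cauchy}, and is small enough to make the process
converge.

\begin{Lemma}\label{lem:weights}
Let $p_1,\dots,p_n$ be seminorms on $V$ that satisfy
$\frac1n\sum_jp_j^2(v)\le|v|^2$ for every $v\in V$. There is $t\in S_V$, at which no
$Z_j$ vanishes, such that for every $y\perp t$,
$$
\frac1n\sum_{j=1}^n(1+p_j(t))^{3/2}\,\IND_{\{\rho_j(t,y)\ge1\}}\le C|y|.
$$
\end{Lemma}

\begin{proof}
For $x\in\R^n$ write $\|x\|_q=(\frac1n\sum_j|x_j|^q)^{1/q}$, and let $0<\eps\le1/6$ be
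an absolute constant to be chosen below. Start with $w^0_j=1$ and $U_0=0$. Given $w^s$
and $U_s$, let $t_s$ maximize $\Phi_s=\frac1n\sum_jw_j^s\log|Z_j|-U_s$ on $S_V$, and
set
$$
w_j^{s+1}=\max\{w_j^s,\,1+\eps p_j(t_s)^{3/2}\},\qquad
U_{s+1}=U_s+2^{-s}\dist(\cdot,\R t_s)^{9/8}.
$$
Each $U_s$ is a penalty. The functions $\Phi_s$ are even, so we may assume that
$\inr{t_s,t_{s-1}}\ge0$. Put $r_0=1$ and $r_s=\dist(t_s,\R t_{s-1})$, and note that
$|t_s-t_{s-1}|\le\sqrt2\,r_s$.

First,
\begin{equation}\label{eq:dw}
\|w^{s+1}-w^s\|_{4/3}\le3\eps r_s.
\end{equation}
For $s=0$ this follows from the assumption on the $p_j$. For $s\ge1$ we have
$w^s_j\ge1+\eps p_j(t_{s-1})^{3/2}$, and hence
$$
0\le w_j^{s+1}-w_j^s\le\tfrac32\eps\,\bigl(p_j(t_s)+p_j(t_{s-1})\bigr)^{1/2}\,
p_j(t_s-t_{s-1}).
$$
Now \eqref{eq:dw} follows from H\"older's inequality, with $3/4=1/4+1/2$.

Next, we show by induction that $r_s\le2^{-8s}$. If this holds up to $s$, then
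$\|w^s\|_1\le1+6\eps\le2$ by \eqref{eq:dw}, and Lemma \ref{lem:cauchy} applies to
$t_s$. Write $t_{s+1}=\alpha t_s+y$ with $y\perp t_s$, so that $|y|=r_{s+1}$, and let
$\rho=(\rho_j(t_s,y))_{j=1}^n$. By tail integration,
$$
\|\log(1+\rho)\|_4^4\le Cr_{s+1}\int_0^\infty\frac{4\log^3(1+u)}{u(1+u)}\,du
=C_2^4\,r_{s+1}.
$$
Subtract $\Phi_s(t_{s+1})\le\Phi_s(t_s)$ from
$\Phi_{s+1}(t_{s+1})\ge\Phi_{s+1}(t_s)$. Using \eqref{eq:rho2}, \eqref{eq:dw} and
H\"older's inequality,
$$
2^{-s}r_{s+1}^{9/8}\le\frac1n\sum_j(w_j^{s+1}-w_j^s)
\log\frac{|Z_j(t_{s+1})|}{|Z_j(t_s)|}\le6C_2\eps\,r_s\,r_{s+1}^{1/4}.
$$
If $6C_2\eps\le2^{-7}$ then $r_{s+1}^{7/8}\le2^{-7(s+1)}$, which completes the
induction.

By \eqref{eq:dw}, there is an $s$ for which $w_j^{s+1}\le w_j^s+1\le2w_j^s$ for every
$j$. Then $2w_j^s\ge1+\eps p_j(t_s)^{3/2}$, and Lemma \ref{lem:cauchy} shows that
$t=t_s$ has the required property.
\end{proof}

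We turn to the third step. Set $\lambda=d/m$ and
$$
\omega_1(x)=(x/\lambda)^{1/4}\,\IND_{\{x\le\lambda\}},\qquad
\omega_2(x)=x\,\IND_{\{x\le36\}}.
$$
For a subspace $V\subset\R^d$, let $B_j^V$ be the operator on $V$ that represents the
restriction of the form $\inr{B_j\cdot,\cdot}$.

\begin{Lemma}\label{lem:subspace}
There is a subspace $V$ of dimension at least $d/2$ on which
$$
\sum_{j=1}^n(\omega_1+\omega_2)(B_j^V)\preceq\frac{80N}d\,I.
$$
\end{Lemma}

\begin{proof}
The function $\psi(x)=4\min\{x/\lambda,1\}^{1/4}+\min\{x,36\}$ is concave, vanishes at
$0$ and is bounded by $40$. Its left derivative satisfies
$x\psi'(x)=\omega_1(x)+\omega_2(x)$ for $x>0$. By compactness, some $V$ minimizes
$$
\sum_j\tr\psi(B_j^V)+\frac{80N}d\,{\rm codim}\,V.
$$
The value at $\R^d$ is at most $40N$, so ${\rm codim}\,V\le d/2$.

Let $v\in S_V$, $V'=V\cap v^\perp$ and $B=B_j^V$. The nonzero eigenvalues of $B_j^{V'}$
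are those of $B'=B^{1/2}(I-v\otimes v)B^{1/2}$. Let $(e_a)$ be an orthonormal basis of
the range of $B$ with $Be_a=x_ae_a$. By Jensen's inequality and concavity,
$$
\tr\psi(B')\le\sum_a\psi\bigl(x_a-x_a\inr{v,e_a}^2\bigr)
\le\tr\psi(B)-\inr{(\omega_1+\omega_2)(B)v,v}.
$$
The claim follows by summing over $j$ and comparing $V$ with $V'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Taking $C_0\ge2$, we may assume that $m<d/2$. Let $V$ be as in Lemma
\ref{lem:subspace}, and write $B_j$ for $B_j^V$. Since $\dim V>m$, the forms
$Z_j(v)=\inr{B_jv,v}-|v|^2$ are nonzero on $V$. The seminorms defined by
$$
p_j^2(v)=\frac{\lambda}{80}\inr{\omega_1(B_j)v,v}
$$
satisfy the assumption of Lemma \ref{lem:weights}. Let $t$ be the point it provides,
fix $0<\xi\le1/2$, and set $J=\{j:|Z_j(t)|\le\xi\}$. For $j\in J$ we have
$1/2\le\inr{B_jt,t}\le3/2$.

If $j\in J$ and $|B_jt|<3$, then
$$
\inr{\omega_2(B_j)t,t}\ge\inr{B_jt,t}-|B_jt|^2/36\ge1/4.
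$$
By Lemma \ref{lem:subspace} there are at most $320N/d$ such indices. Let $J'$ be the
set of the remaining indices in $J$.

Observe that for every $x\ge0$,
$$
x\le x^2/\lambda+(\lambda\omega_1(x))^{4/7}(x^2/\lambda)^{3/7}.
$$
Integrate this inequality against the spectral measure of $B_j$ at $t$, and put
$b_j=|B_jt|^2/\lambda$. By H\"older's inequality, for $j\in J$,
$$
\tfrac12\le b_j+(80p_j^2(t))^{4/7}\,b_j^{3/7},
\qquad\text{and therefore}\qquad b_j\gtrsim(1+p_j(t))^{-8/3}.
$$
Let $v_j=B_jt-\inr{B_jt,t}t$, which is orthogonal to $t$. For $j\in J'$ we have
$|v_j|\ge|B_jt|/2$. Hence, on each of the sets
$$
J_k=\{j\in J':2^k\le1+p_j(t)<2^{k+1}\},\qquad k\ge0,
$$
one has $|v_j|\ge\sigma_k$, where $\sigma_k=c\sqrt\lambda\,2^{-4k/3}$. Moreover, by
\eqref{eq:rho1}, $\rho_j(t,y)\ge|\inr{v_j,y}|/\xi$ for every $j\in J$ and $y\perp t$.

Let $(\eps_l)$ be independent symmetric signs, and set
$$
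y=\frac\xi{\sigma_k}\sum_{l\in J_k}\eps_l\frac{v_l}{|v_l|}.
$$
Then $y\perp t$ and $\E|y|\le\xi|J_k|^{1/2}/\sigma_k$. If $j\in J_k$ then, whatever the
other signs are, one of the two values of $\eps_j$ gives $|\inr{v_j,y}|\ge\xi$. Thus
$Pr(\rho_j(t,y)\ge1)\ge1/2$. Taking expectations in Lemma \ref{lem:weights},
$$
\frac{2^{3k/2}|J_k|}{2n}\le C\frac{\xi|J_k|^{1/2}}{\sigma_k},
\qquad\text{that is,}\qquad
|J_k|\lesssim2^{-k/3}\,\frac{\xi^2n^2}{\lambda}.
$$
Summing over $k$ gives $|J|\le C\xi^2n^2m/d+320\,nm/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The upper bound follows from Lemma \ref{lem:gauss} when $\eta\le3/4$, and from Lemma
\ref{lem:copies} otherwise.

For the lower bound, assume that \eqref{eq:two} holds and that $m\le(1-\eta)d/4C_0$. By
Theorem \ref{thm:count},
$$
1-\eta\le C_0\frac{\xi^2N}d+\frac{1-\eta}4,
$$
which suffices when $\eta\ge1/4$.

If $\eta<1/4$, set $n_1=\lfloor d/(4C_0m\xi^2)\rfloor\ge1$, and apply Theorem
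\ref{thm:count} to the first $\min\{n,n_1\}$ blocks. There is a unit vector for which
at least half of them are inaccurate, so $\min\{n,n_1\}\le2\eta n$. Since $2\eta<1$, it
follows that $n_1\le2\eta n$, and therefore $N\ge d/(16C_0\eta\xi^2)$.
\end{proof}

\end{document}
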